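# Two Logarithms Deep: The Sharp Price of a Certified Scaling Curve at One Benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar and Baichoo showed that a confidence band of half-width $\varepsilon$ for the best-of-$k$ curve, $k\le K$, costs at least order $K/\varepsilon+\Gamma/\varepsilon^2$ generated answers on every benchmark. Here $\Gamma$ is the variance per answer under the best allocation of answers to questions. Their upper bound in terms of $\Gamma$ holds only as $\varepsilon\to0$ and carries a factor $\log K$. We determine how far both bounds can be improved. At fixed confidence, the lower bound is tight at every benchmark and every precision to within a factor of order $\log\log\min(K,1/\varepsilon)$, and we construct benchmarks on which every adaptive audit pays that factor. In the limit, the best possible coefficient of $\Gamma/\varepsilon^2$ at confidence $1-\delta$ is $2(1-\delta)\log\log K$ to first order. Both results rest on a reversal of Hoeffding's variance inequality that holds for every law of scores and correctness. The reversal also limits the standard all-subsets estimators of best-of-$k$ and pass@$k$. At one budget they can be exponentially more efficient than independent paths. Over a whole curve they gain at most a factor of four, and four is sharp.

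## 1 Introduction

A best-of-$k$ curve records how often the top-scored answer among $k$ is correct. Sarkar and Baichoo (2026), henceforth SB, ask how many answers must be generated to certify all of its points on a fixed benchmark. Their Theorem 6 gives a lower bound at each benchmark, and an audit that comes within a logarithm of it as the precision grows.

That theorem leaves two gaps. First, $\Gamma$ describes only a linear approximation to the curve, so at a fixed precision the true price might be much larger. Second, the lower bound charges nothing for covering many budgets, while the upper bound pays a union bound over all $K$. SB show that simultaneity costs no extra answers in the worst case, up to a constant, and one might expect the same at each benchmark.

It does cost extra. In the worst case the largest budgets are the noisiest, and the others come free with them. If the error rate at budget $k$ falls like $1/k$, however, every scale of budgets is equally hard to estimate, and there are $\log K$ nearly independent scales. We show that no benchmark is worse than this.

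**What can be improved, and by how much.**

- *Reusing answers* (Theorem 1). Averaging over all subsets of the answers reduces the worst-budget variance by at most a factor 4, for every law and allocation. The constant is sharp.
- *The price at any precision* (Theorem 4). The largest ratio of a benchmark's optimal cost to $K/\varepsilon+\Gamma/\varepsilon^2$ is $\log[\{1+\log\min(K,1/\varepsilon)\}/\delta]$, up to absolute constants.
- *The price in the limit* (Theorem 5). SB's coefficient $2\log(2K/\delta)$ can be replaced by $2(1-\delta)\ell+O(\log\ell)$, where $\ell=\log\{(1+\log K)/\delta\}$. A lower bound matches this.
- *Voting is different* (Proposition 6). For majority voting, reuse can gain a factor of order $K$.

**Outline.** Section 2 fixes the model. Sections 3 and 4 prove the variance inequalities, Sections 5 and 6 state the two prices, and Section 7 treats other curves. The longer proofs are in Appendices A–C.

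## 2 The problem

**Answers and audits.** There are $M$ questions. At question $x$, answers $Z=(S,Y)$ are independent draws from an unknown law $P_x$, with a real score $S$ and a correctness bit $Y$. Let $W_k$ be the average correctness of the top-scoring answers among $k$. Its mean $p_k(x)$ is the same as when the first top-scoring answer is selected. The curve is $\theta_k=M^{-1}\sum_xp_k(x)$ for $k\le K$.

An audit chooses questions, generates and grades answers, and stops. It may adapt and randomize. It is *valid* if, at every law, it returns intervals of width at most $2\varepsilon$ that cover all the $\theta_k$ with probability at least $1-\delta$. Its cost $N$ is the number of generated answers. The price of a benchmark is
$$N^*(P)=\inf\{\mathbb E_PN:\text{the audit is valid}\}.$$
Throughout, $0<\varepsilon\le1/32$ and $0<\delta\le1/4$. The letters $c,C$ denote positive absolute constants.

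**Variance per answer.** Put $v_k(x)=k^2\operatorname{Var}\{\mathbb E(W_k\mid Z_1)\}$, computed under $P_x$. For an allocation $a$ in the simplex, with $0/0=0$, let
$$\Gamma(a)=\max_{k\le K}\frac1{M^2}\sum_x\frac{v_k(x)}{a_x},\qquad \Gamma=\min_a\Gamma(a).\tag{1}$$
Define $\Gamma_{\rm path}(a)$ in the same way with $k\operatorname{Var}(W_k\mid x)$ in place of $v_k(x)$. It is the worst-budget variance per answer when budget $k$ is estimated from disjoint paths of $k$ answers.

**Blocks.** A block is $b\ge K$ fresh answers at one question, and $U_k$ is the average of $W_k$ over its $k$-subsets. For any symmetric kernel $h$ of order $k$, the average $U$ over the $k$-subsets of a block satisfies (Hoeffding, 1948)
$$k^2\operatorname{Var}\{\mathbb E(h\mid Z_1)\}\le b\operatorname{Var}U\le k\operatorname{Var}h.\tag{2}$$
Also $b\operatorname{Var}U_k\le v_k+K^2/\{4(b-1)\}$ for $b\ge2$ (SB, Appendix D.2). Thus $\Gamma(a)$ is the variance per answer of the all-subsets estimator on long blocks.

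**What is known.** Let $\kappa_\delta=(1-2\delta)\log\{(1-\delta)/\delta\}$, which is at least $c\log(1/\delta)$. Theorem 6 of SB gives, at every law,
$$N^*(P)\ge\frac{\kappa_\delta}{128}\Bigl(\frac K\varepsilon+\frac\Gamma{\varepsilon^2}\Bigr).\tag{3}$$
It also gives one family of valid audits with $\limsup_{\varepsilon\to0}\varepsilon^2\mathbb EN\le2\Gamma\log(2K/\delta)$ at every law. Their Proposition 2, applied to uniformly drawn questions, gives a valid audit with $N\le CK\varepsilon^{-2}\log(1/\delta)$ whenever $\delta\le1/16$.

## 3 What reuse can buy

By (2), $v_k\le k\operatorname{Var}W_k$. This cannot be reversed at a single budget: if $S=Y$ is a fair bit, the ratio of the two sides is $(2^k-1)/k$. It can be reversed by halving the budget.

Write $H_K=\sum_{j\le K}1/j$. The cost of SB's paired audit is governed by
$$\Sigma_{\rm w}=\sum_{j\le K}\ \max_{j\le k\le K}\frac1M\sum_xp_k(x)\{1-p_k(x)\}.$$

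**Theorem 1 (Reuse buys at most four).** *For every law at one question, with ties allowed, and all $m\ge2j-1$,*
$$\operatorname{Var}W_m\le m\,v_j/j^2.\tag{4}$$
*Consequently $\Gamma(a)\le\Gamma_{\rm path}(a)\le4\Gamma(a)$ for every allocation. If the $W_k$ are binary, as with continuous scores, then $\Sigma_{\rm w}\le4MH_K\Gamma$. For every $M$, both constants 4 are sharp as $K\to\infty$.*

*Proof.* Write $S_i=F^{-1}(T_i)$, where $F$ is the score distribution function and the $T_i$ are independent uniforms. Put
$$f(u)=\mathbb P\{Y=1\mid S=F^{-1}(u)\},\qquad \phi=f-p_j,\qquad \xi_i=Y_i-f(T_i).$$
For a set $A$ of answers, let $\omega_i^A$ be $1/d$ if $i$ is one of exactly $d$ top-scoring answers in $A$, and zero otherwise. Tied answers have the same value of $f$, so
$$W_m-p_j=\phi\bigl(\max_{i\le m}T_i\bigr)+\sum_{i\le m}\omega_i^{[m]}\xi_i.$$
Given the $T_i$, the $\xi_i$ are independent and centered. Hence
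$$\begin{aligned}
\frac1m\mathbb E(W_m-p_j)^2&=\int_0^1u^{m-1}\phi^2\,du+\mathbb E\{\xi_1^2(\omega_1^{[m]})^2\},\\
\frac{v_j}{j^2}&=\int_0^1H^2\,du+\mathbb E(\xi_1^2\bar\omega^2),
\end{aligned}$$
where $H(u)=\mathbb E\phi\{\max(u,T_2,\dots,T_j)\}$ and $\bar\omega=\mathbb E(\omega_1^{[j]}\mid T_1)$. We compare the right sides term by term.

For the second terms, choose $j$-subsets $A,B$ of $[m]$ with $A\cap B=\{1\}$. Adding competitors can only lower an answer's weight, so $(\omega_1^{[m]})^2\le\omega_1^A\omega_1^B$. Given $(T_1,Y_1)$, these two factors are independent with mean $\bar\omega$. This proves the comparison.

For the first terms, $H=\phi$ when $j=1$. When $j\ge2$, put $G(u)=\int_u^1t^{j-2}\phi(t)\,dt$. Then $H=u^{j-1}\phi+(j-1)G$, and $u^{j-1}\phi=-uG'$ almost everywhere. Since $G(1)=0$, integration by parts gives $-2\int uGG'=\int G^2$. Therefore
$$\int H^2=\int u^{2j-2}\phi^2+j(j-1)\int G^2\ \ge\ \int u^{m-1}\phi^2.$$
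This proves (4).

Taking $j=\lceil m/2\rceil$ gives $m\operatorname{Var}W_m\le4v_j$. The index $j$ does not depend on the question, so summing gives $\Gamma_{\rm path}(a)\le4\Gamma(a)$. Now let the $W_k$ be binary and $a$ uniform. The $j$th term of $\Sigma_{\rm w}$ is at most $\Gamma_{\rm path}(a)/j$. Moreover $\Gamma(a)\le M\Gamma$, because no allocation has a coordinate above 1. This bounds $\Sigma_{\rm w}$.

*Sharpness.* Let $S$ be uniform on $[0,1]$, with error probability $\mathsf e(u)=\mathbb P(Y=0\mid S=u)$. Then
$$\mathbb E(1-W_k\mid Z_1)=S_1^{k-1}(1-Y_1)+r(S_1),$$
where both $r$ and the mean $1-p_k$ lie in $[0,\|\mathsf e\|_\infty]$. By the triangle inequality in $L^2$,
$$\Bigl|\sqrt{v_k}-k\Bigl(\int_0^1u^{2k-2}\mathsf e(u)\,du\Bigr)^{1/2}\Bigr|\le k\|\mathsf e\|_\infty.\tag{5}$$
Use $\mathsf e(u)=\gamma u\log(1/u)$ at one question, and make all other questions always correct. At that question $1-p_k=\gamma k/(k+1)^2$, and (5) gives $v_k/\gamma\to1/4$ for every $k$ as $\gamma\to0$. For any allocation that visits it,
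$$\frac{\Gamma_{\rm path}(a)}{\Gamma(a)}\to\frac{4K^2}{(K+1)^2},\qquad
\frac{\Sigma_{\rm w}}{\Gamma}\to4M\sum_{k\le K}\frac k{(k+1)^2}=4M\{H_K-O(1)\}.\qquad\square$$

**An example.** Under uniform allocation, SB's measured gain from reuse is $2.314/1.126\approx2.06$ on their MMLU-Pro study, with median 2.3 on their stored pools (their Appendix D.4). Without tied scores, no generator or verifier can push it above 4.

## 4 Neighboring budgets

To avoid a union bound, we need the errors at nearby budgets to be close relative to $\Gamma$, however small $\Gamma$ is. Theorem 1 supplies this.

**Lemma 2 (Neighbors).** *For $2\le k\le K$, put $h=\lfloor k/2\rfloor$ and $j=\lceil h/2\rceil$. At every question and for every block length,*
$$|U_k-U_{k-1}|\le\frac1k,\qquad \operatorname{Var}(U_k-U_{k-1})\le\frac{50}{k^2}\operatorname{Var}U_j.$$

*Proof.* The difference is the average over $k$-subsets of $D/k$, where $D=\sum_{i\le k}(W_k-W_{k-1}^{(-i)})$ and the superscript deletes answer $i$. Deleting an answer below the top changes nothing. If several answers share the top score, their leave-one-out averages have mean $W_k$, so $D=0$. Otherwise $D$ is the correctness of the top answer minus the average correctness of the runners-up, the answers with the second-highest score. In particular $|D|\le1$.

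Draw disjoint $h$-subsets $A,B$ of $[k]$ uniformly at random. Their values $W_A,W_B$ are independent copies of $W_h$. Condition on $k$ answers with a unique top. With probability at least $h^2/\{k(k-1)\}$, the top lies in $A$ and $B$ contains a runner-up. By symmetry among the runners-up, $W_A-W_B$ has conditional mean $D$ on this event. The event with $A$ and $B$ exchanged is disjoint from it. Jensen's inequality gives
$$2\operatorname{Var}W_h=\mathbb E(W_A-W_B)^2\ge\frac{2h^2}{k(k-1)}\mathbb ED^2.$$
By (4), $k\,\mathbb ED^2\le\{(k-1)/h\}(k/j)^2v_j\le50v_j$, since $k-1\le2h$ and $k\le5j$. Two uses of (2) now give
$$b\operatorname{Var}(U_k-U_{k-1})\le\frac{\mathbb ED^2}k\le\frac{50v_j}{k^2}\le\frac{50b}{k^2}\operatorname{Var}U_j.\qquad\square$$

Let $X_k=\sum_i\xi_{i,k}$, for $K_0<k\le K$, be a sum of independent centered vectors. Call it *$(\sigma,R)$-regular* if, throughout this range,
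$$\operatorname{Var}X_k\le\sigma^2,\quad|\xi_{i,k}|\le R,\quad
\operatorname{Var}(X_k-X_{k-1})\le\Bigl(\frac{8\sigma}k\Bigr)^2,\quad|\xi_{i,k}-\xi_{i,k-1}|\le\frac{8R}k.$$

**Lemma 3 (All budgets at once).** *Let $X$ be $(\sigma,R)$-regular and $L=8\log\{K/(K_0+1)\}$. For $\lambda,t>0$ and $0<\rho\le1$,*
$$\mathbb Ee^{\lambda\max_k|X_k|}\le2(1+L/\rho)\exp\bigl\{\tfrac12(1+\rho)^2\lambda^2\sigma^2e^{2\lambda R}\bigr\},\tag{6}$$
$$\mathbb P\bigl(\max_k|X_k|>t\bigr)\le2(1+L)\exp\Bigl\{-\frac{t^2}{16(\sigma^2+Rt)}\Bigr\}.\tag{7}$$

*Proof.* Put $\Delta_k=X_k-X_{k-1}$ and $d_k=8/k$. Convexity and $y^+\le e^y$ give
$$(e^{\lambda X_k}-e^{\lambda X_{k-1}})^+\le\lambda\Delta_k^+e^{\lambda X_k}\le\frac{d_k}\rho\exp\Bigl(\lambda X_k+\frac{\rho\lambda\Delta_k}{d_k}\Bigr).$$
The last exponent is a sum of independent centered terms, each at most $2\lambda R$ in absolute value, with total variance at most $(1+\rho)^2\lambda^2\sigma^2$. Since $e^y\le1+y+y^2e^{|y|}/2$, its exponential has mean at most the exponential factor in (6). The same holds for $e^{\lambda X_{K_0+1}}$.

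Bound $e^{\lambda\max X_k}$ by $e^{\lambda X_{K_0+1}}$ plus the positive increments, and use $\sum_{k=K_0+2}^Kd_k\le L$. Repeating this for $-X$ proves (6). Markov's inequality with $\rho=1$ and $\lambda=t/\{8(\sigma^2+Rt)\}$ gives (7). $\square$

Suppose we draw $n_x\ge1$ blocks at each question, average $U_k$ within questions, and then average over questions to obtain $\widehat\theta_k$. By Lemma 2, $\widehat\theta-\theta$ is $(\sigma,R)$-regular whenever
$$\sigma^2\ge\max_{k\le K}\frac1{M^2}\sum_x\frac{\operatorname{Var}(U_k\mid x)}{n_x},\qquad R\ge\frac1{M\min_xn_x}.\tag{8}$$

## 5 One benchmark, any precision

Put
$$\ell_\varepsilon=\log\frac{1+\log\min(K,1/\varepsilon)}\delta.$$

**Theorem 4 (Price at any precision).** *The following hold for all $M$, $K$, $\varepsilon$ and $\delta$.*

*(i) Every law has*
$$N^*(P)\le C\ell_\varepsilon\Bigl(\frac K\varepsilon+\frac\Gamma{\varepsilon^2}\Bigr).$$

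*(ii) Some law with identical questions and continuous scores has*
$$N^*(P)\ge c\,\ell_\varepsilon\Bigl(\frac K\varepsilon+\frac\Gamma{\varepsilon^2}\Bigr).$$

*(iii) For each allocation $a$, one valid audit that is told only $a$ has, at every law,*
$$\mathbb EN\le KM+C\ell_\varepsilon\Bigl(\frac K\varepsilon+\frac{\Gamma(a)}{\varepsilon^2}\Bigr).$$

Together with (3), part (i) locates the price of every benchmark within a double logarithm. Part (ii) shows that this factor is real, even for an audit designed for that benchmark.

**Checking a claimed curve.** The audit in (i) is given a table of values $p_k(x)$, an allocation and a variance bound. It is valid whether or not they are right, and cheap when they are. With continuous scores the table alone suffices, because it determines $\Gamma_{\rm path}$. Published per-question curves therefore let a third party certify the average at nearly the cost (3).

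**Without a claim.** For one question, part (iii) attains the bound of (i) with no advice. For uniform $a$ we have $\Gamma(a)\le\Gamma_{\rm path}(a)\le\Sigma_{\rm w}$. Part (iii) then improves the answer bound for SB's paired audit (their Theorem 9), which has $\Sigma_{\rm w}$ in place of $\Gamma(a)$ and a factor logarithmic in $K$ in place of $\ell_\varepsilon$.

## 6 One benchmark in the limit

Let $\mathfrak c(M,K,\delta)$ be the infimum of the numbers $c'$ for which some family of valid audits, one for each $\varepsilon$, satisfies
$$\limsup_{\varepsilon\to0}\varepsilon^2\,\mathbb E_PN\le c'\,\Gamma(P)\quad\text{at every law }P.$$
Theorem 6 of SB places $\mathfrak c$ between $\kappa_\delta/2$ and $2\log(2K/\delta)$.

**Theorem 5 (Price in the limit).** *Let $\ell=\log\{(1+\log K)/\delta\}$. For all $M$, $K$ and $\delta$,*
$$\bigl|\mathfrak c(M,K,\delta)-2(1-\delta)\ell\bigr|\le C\log\ell.$$

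Thus $\mathfrak c\sim2(1-\delta)\log\log K$ as $K\to\infty$, and $\mathfrak c\sim2\log(1/\delta)$ as $\delta\to0$. For each family of audits, the lower bound holds at a continuous-score law that does not change with $\varepsilon$.

The factor $1-\delta$ appears because cost is measured in expectation: an audit may spend most of its error probability on giving up at once. Without that step, our audit has coefficient $2\ell+O(\log\ell)$.

## 7 Other curves

Pass@$k$ is the case $S=Y$, so all our upper bounds apply to it. In particular, the usual unbiased estimator improves the worst-budget variance per answer of a pass@$k$ curve by at most a factor 4. Majority voting behaves differently.

**Proposition 6 (No constant for voting).** *Let $W_k$ instead be the average correctness of the most frequent answers among $k$. For each $K\ge2$ there is a single question with $\Gamma_{\rm path}\ge K\Gamma/45$.*

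*Proof.* Take $n=K^2$ equally likely answers, one of them correct. By symmetry $\mathbb EW_k=1/n$.

The variable $\mathbb E(W_k\mid Z_1)$ depends only on whether $Z_1$ is correct. When it is, the value $\pi$ is the probability that the first vote goes to the winner, with ties broken uniformly. By exchangeability, $k\pi$ is the expected largest count, which lies between 1 and $1+\binom k2/n\le3/2$. Hence $v_k=k^2(\pi-1/n)^2/(n-1)\le3/n$.

On the other hand, $W_K=1$ when the correct answer appears exactly twice and the other answers are distinct. This has probability
$$\binom K2n^{-2}\prod_{i=1}^{K-2}(1-i/n)\ge\frac1{8n}.$$
So $\operatorname{Var}W_K\ge(1-1/n)^2/(8n)\ge1/(15n)$. $\square$

## 8 Related work

**Estimating scaling curves.** The all-subsets estimators are those of Chen et al. (2021) for pass@$k$ and Nakano et al. (2021) for best-of-$k$. Fitas (2026) gives worst-case label and generation rates, and a band whose cost contains a double logarithm. The geometrically spaced score bands in our hard family come from that paper and from SB. Liu et al. (2026) optimize which answer to label, and Hu et al. (2026) learn an allocation for a single accuracy.

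**Variances of U-statistics.** The best-of-$k$ average is a subsampled nearest-neighbor estimator. Lower bounds on the first Hoeffding projection of such estimators appear in Wager and Athey (2018) and Demirkaya et al. (2024). Those are asymptotic statements at one subsample size, under regularity conditions. Inequality (4) compares two sizes and needs no conditions.

**Methods.** Lemma 3 is an elementary chaining bound. The scale $2\log\log$ is familiar from maxima of normalized sums (Darling and Erdős, 1956). The audit in Theorem 4(i) combines guessing and verifying (Narayanan et al., 2024; SB, Proposition 5) with a betting test (Waudby-Smith and Ramdas, 2024). The lower bounds use the chi-square method for mixtures (Ingster and Suslina, 2003) and Le Cam's device of passing from a prior to a single law by Fatou's lemma.

**The closest work.** SB introduced the model, $\Gamma$, the bound (3) and the pilot that we reuse in Appendix C. Their Proposition 2 finds a $\log\log K$ price in question visits for fresh questions, and none in generated answers. We borrow its decoding by diagonal dominance. The new ingredients here are the reversal (4), the control of neighboring budgets by $\Gamma$, and hard laws whose error rates make every scale equally expensive in answers.

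## 9 Discussion

Bounds proportional to $K/\varepsilon+\Gamma/\varepsilon^2$ cannot be improved in order beyond (3) and Theorem 4(i). The limiting coefficient is now known to first order. With continuous scores, reuse gains at most a factor 4, so any larger reduction in worst-budget variance must come from the allocation.

The results have limits. We count only generated answers and may grade all of them. The constants in Theorem 4 are not tuned for practice. The double logarithm is sharp over all laws, but a particular law may pay less. Finally, we do not solve SB's problem of learning the allocation at a fixed precision: it is supplied in Theorem 4 and learned only in the limit in Theorem 5.

# Appendix

## A Upper bounds of Theorem 4

Let $K_0=\lfloor\varepsilon K\rfloor$. Certify the budgets $k\le K_0$, if there are any, by SB's Proposition 2 at level $\delta/4$. This costs at most $C\ell_\varepsilon K/\varepsilon$ answers. For the remaining budgets, Lemma 3 has $L\le8\log\min(K,1/\varepsilon)$, so
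$$1+L\le8\delta e^{\ell_\varepsilon}.\tag{9}$$

Let $a^0$ be an optimal allocation in (i), or the given one in (iii). Let $a$ be its average with the uniform allocation, so that $Ma_x\ge1/2$. Use blocks of length $K$, and put
$$s_k^2=\frac1{M^2}\sum_x\frac{\operatorname{Var}(U_k\mid x)}{a_x},\qquad s^2=\max_{k\le K}s_k^2.$$
By (2) and Theorem 1,
$$Ks^2\le\Gamma_{\rm path}(a)\le8\Gamma(a^0).\tag{10}$$

### A.1 Part (i)

Compute $p_k(x)$ and $s^2$ under the target law $P$. Put $V=s^2+\varepsilon$ and $\lambda=\varepsilon/(4V)\le1/4$.

Stage $r=1,2,\dots$ takes $n=\lceil4096(\ell_\varepsilon+r)V/\varepsilon^2\rceil$ fresh observations. Each draws a question $x$ from $a$, generates a block there, and records
$$\xi_k=\frac{U_k-p_k(x)}{Ma_x}\in[-2,2].$$
The stage accepts if, for every $k>K_0$ and both signs,
$$\sum_{i\le n}\log(1\pm\lambda\xi_{i,k})\ge-n\lambda\varepsilon/2.$$
On acceptance, return $\theta_k(P)\pm\varepsilon$. After $r_0$ rejections, run a fixed Hoeffding design at level $\delta/4$, with $r_0$ chosen so that $2^{r_0}$ exceeds that design's cost.

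*Validity.* Under any law $Q$, $\mathbb E\xi_k=\theta_k(Q)-\theta_k(P)$. Suppose this exceeds $\varepsilon$ in absolute value for some $k>K_0$. Then one sign has $\mathbb E\prod_i(1\pm\lambda\xi_{i,k})\le e^{-n\lambda\varepsilon}$. By Markov's inequality, the stage accepts with probability at most $e^{-n\varepsilon^2/(8V)}$. These probabilities sum to less than $\delta/4$. With the small budgets and the fallback, the total error is below $\delta$.

*Cost.* Under $P$, $\xi_k$ is centered with variance at most $s^2$. Lemma 2 gives
$$\mathbb E(\xi_k-\xi_{k-1})^2\le50s^2/k^2,\qquad|\xi_k-\xi_{k-1}|\le4/k.$$
The variable $\zeta_k=\lambda^{-1}\log(1\pm\lambda\xi_k)$ is a 2-Lipschitz function of $\xi_k$, so its centered sums are $(2s\sqrt n,8)$-regular. Also $\mathbb E\zeta_k\ge-\lambda s^2\ge-\varepsilon/4$, because $\log(1+y)\ge y-y^2$ for $y\ge-1/2$.

Rejection therefore requires a centered sum below $-n\varepsilon/4$. By (7) and (9), it has probability at most
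$$4(1+L)e^{-n\varepsilon^2/(1024V)}\le1/2.$$
Stage $r$ is reached with probability at most $2^{1-r}$, and the fallback contributes at most 1 to the expected cost. The total is at most $CK\ell_\varepsilon V/\varepsilon^2$, and (10) finishes the proof. The argument uses $s^2$ only as an upper bound. $\square$

### A.2 Part (iii)

*Pilot.* Draw $n=\lceil16(\ell_\varepsilon+2)/\varepsilon\rceil$ independent questions from $a$, with two blocks at each. Record
$$y_k=\frac{U_k-U_k'}{\sqrt2\,Ma_x}.$$
Then $y_k^2\in[0,2]$ has mean $s_k^2$. Let $\widehat s_k^2$ be its sample average, and put $\widehat V=\varepsilon+2\max_{k>K_0}\widehat s_k^2$.

We claim that $\widehat V\ge s^2$ with probability at least $1-\delta/4$. This is immediate if $s^2\le\varepsilon$. Otherwise $s^2=s_k^2$ for some $k>K_0$, because (2) gives $s_k^2\le k/(2K)$. The multiplicative Chernoff bound at that $k$ gives
$$\mathbb P(\widehat s_k^2<s^2/2)\le e^{-ns^2/16}\le\delta/4.$$

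Next, $|y_k^2-y_{k-1}^2|\le2\sqrt2\,|y_k-y_{k-1}|$. By Lemma 2, the centered sums of the $y_k^2$ are therefore $(3s\sqrt n,2)$-regular. Use (6) with $\lambda=\rho=1$, Jensen's inequality and (9) to get
$$\mathbb E\widehat V\le\varepsilon+Cs^2+\frac{2\log\{2(1+L)\}}n\le C(s^2+\varepsilon).$$

*Band.* Draw $n_x=\lceil192\,\ell_\varepsilon\widehat Va_x/\varepsilon^2\rceil$ fresh blocks at each question, and return $\widehat\theta_k\pm\varepsilon$. Given a pilot with $\widehat V\ge s^2$, condition (8) holds with $\sigma^2=\varepsilon^2/(192\ell_\varepsilon)$ and $R=\varepsilon/(96\ell_\varepsilon)$. By (7) and (9), the band then fails with probability at most $16\delta e^{-3\ell_\varepsilon}\le\delta/4$. So the audit is valid.

The pilot and the band cost at most $2Kn+KM+192K\ell_\varepsilon\mathbb E\widehat V/\varepsilon^2$ answers in expectation. Now apply (10). $\square$

## B Lower bound of Theorem 4

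### B.1 A hard family

All questions share one law, with $S$ uniform on $[0,1]$. The *depth* $-\log S$ of the best of $k$ answers has density $ke^{-kt}$.

Fix an integer $q\ge16$, a width $0<w\le1$, and budgets $k_j=k_1q^{j-1}\le K$ for $j=1,\dots,J$. The depth bands $I_j=[1/k_j,(1+w)/k_j]$ are disjoint. Under $P_\eta$, an answer with depth in $I_j$ is wrong with probability $\eta_j$, and every other answer is correct. Let $\mu_j$ be the probability that one answer lands in $I_j$, and put $\varphi(z)=e^{-z}-e^{-(1+w)z}$. Then
$$\mu_j\le\frac w{k_j}e^{-1/k_j},\qquad1-\theta_k=\sum_j\eta_j\varphi(k/k_j),\qquad\varphi(z)\le wze^{-z}.\tag{11}$$

Because the questions are identical, $\Gamma=\max_kv_k$. Whatever questions an audit chooses, its answers form one i.i.d. sequence. The event $\{N\le n\}$, and the band returned on it, are determined by the first $n$ graded answers and the audit's independent randomness.

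### B.2 Part (ii)

Take $q=16$, $w=1$ and
$$J=1+\lfloor\log_{16}\min(K,1/\varepsilon)\rfloor,\qquad k_1=\lfloor16^{1-J}K\rfloor,\qquad\eta_j=\frac{k_1}{2k_j}.$$
Then $k_1\ge\max(1,\varepsilon K/2)$. Call this law $P$, and write $z_j=k/k_j$. By (2), (11) and $z^2e^{-z}\le\min(z,2/z)$,
$$v_k\le k(1-\theta_k)\le\frac{k_1}2\sum_jz_j^2e^{-z_j}\le2k_1.$$
Hence
$$K/\varepsilon+\Gamma/\varepsilon^2\le4k_1/\varepsilon^2.\tag{12}$$

Let $Q_j$ raise $\eta_j$ by $9\varepsilon$, which keeps it below 1. This lowers $\theta_{k_j}$ by $9\varepsilon(e^{-1}-e^{-2})>2\varepsilon$. For one answer,
$$\chi^2(Q_j\|P)=\frac{81\varepsilon^2\mu_j}{\eta_j(1-\eta_j)}\le\frac{324\varepsilon^2}{k_1}.$$
The functions $dQ_j/dP-1$ are centered and have disjoint supports. The mixture $\bar Q=J^{-1}\sum_jQ_j^{\otimes n}$ therefore satisfies
$$\chi^2(\bar Q\|P^{\otimes n})\le J^{-1}\bigl(e^{324n\varepsilon^2/k_1}-1\bigr).$$

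Take a valid audit with $\mathbb E_PN<\infty$, and put $n=\lfloor4\mathbb E_PN\rfloor$. Consider the event that $N\le n$ and the band covers the curve of $P$. Its probability is at least $3/4-\delta\ge1/2$ under $P$, and at most $\delta\le1/4$ under each $Q_j$. The total variation distance is thus at least $1/4$. The chi-square divergence is at least four times its square, hence at least $1/4$. It follows that
$$\mathbb E_PN\ge\frac{k_1}{1296\,\varepsilon^2}\log(1+J/4).$$
Combine this with (12) and (3). Since $\max\{\log(1+J/4),\kappa_\delta\}\ge c\,\ell_\varepsilon$, part (ii) follows. $\square$

## C Proof of Theorem 5

### C.1 The upper bound

Note that $\ell\ge\log4>1$. Put $\rho=1/\ell$, $\delta'=\delta/\ell$ and
$$\Lambda=(1+\rho)^2\log\frac{8(1+8\ell\log K)}{\delta'}\le\ell+C\log\ell.$$
We first build an audit with error probability $\delta'$.

*Pilot.* Fix $0<\beta\le\delta'/2$. Choose a block length $b$ with $b\operatorname{Var}U_k\le v_k+\beta$ for every law and budget. Half the squared difference of two independent copies of $U_k$ is bounded and has mean $\operatorname{Var}U_k$. So, by Hoeffding's inequality, a pilot whose size depends only on $M$, $K$ and $\beta$ estimates all the numbers $b\operatorname{Var}(U_k\mid x)$ to within $\beta$, with probability at least $1-\beta$.

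Clip these estimates to $[0,K/4]$ and add $\beta$. The results $\widehat v_k(x)$ lie in $[\beta,K]$, and when the pilot succeeds,
$$b\operatorname{Var}(U_k\mid x)\le\widehat v_k(x)\le v_k(x)+3\beta.$$
Let $\widehat\Gamma\le K$ and $a$ be the minimum and a minimizer in (1) for $\widehat v$. Mixing an optimal allocation for $v$ with weight $\sqrt\beta$ on the uniform allocation shows that
$$\mathbb E\widehat\Gamma\le\frac\Gamma{1-\sqrt\beta}+3\sqrt\beta+\beta K.\tag{13}$$

*Band.* Draw $n_x=\lceil2\Lambda\widehat\Gamma a_x/(b\varepsilon^2)\rceil$ fresh blocks at each question, and return $\widehat\theta_k\pm\varepsilon$. Note that $\widehat\Gamma a_x\ge\beta/M^2$. After a successful pilot, (8) therefore holds with
$$\sigma^2=\frac{\varepsilon^2}{2\Lambda},\qquad R=\frac{Mb\,\varepsilon^2}{2\Lambda\beta}.$$
Apply (6) with $K_0=0$ and $\lambda=\varepsilon/\{(1+\rho)^2\sigma^2\}$. The conditional failure probability is at most
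$$2(1+8\ell\log K)\exp\Bigl\{-\frac{\Lambda(2-e^{2\lambda R})}{(1+\rho)^2}\Bigr\}.$$
This bound does not depend on the law. As $\varepsilon\to0$ we have $\lambda R\to0$, so it tends to $\delta'/4$. Hence, for $\varepsilon$ below some $\varepsilon_0(\beta)$, the audit has error at most $\delta'$ at every law.

*Cost.* The audit uses at most $2\Lambda\widehat\Gamma/\varepsilon^2+C_\beta$ answers, where $C_\beta$ covers the pilot and rounding and depends on neither $\varepsilon$ nor the law. Let $\beta=\beta(\varepsilon)\to0$ so slowly that eventually $\varepsilon\le\varepsilon_0(\beta)$, and $\varepsilon^2C_\beta\to0$. For larger $\varepsilon$, use any audit with error at most $\delta'$. By (13), $\limsup\varepsilon^2\mathbb EN\le2\Lambda\Gamma$ at every law.

Finally, with probability $\delta-\delta'$, return an arbitrary band at no cost. Otherwise run the audit above. The result is valid, and
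$$\mathfrak c\le2(1-\delta+\delta')\Lambda\le2(1-\delta)\ell+C\log\ell.$$

### C.2 The lower bound

We may assume that $\ell$ exceeds a large absolute constant, since the claim is otherwise trivial. In the family of Appendix B.1, take
$$q=\lceil\ell\rceil,\qquad w=1/q,\qquad k_1=1,\qquad J=1+\lfloor\log_qK\rfloor,\qquad\gamma=w^3/K^2.$$
Give the $\eta_j$ independent uniform priors on $[\bar\eta_j,(1+w)\bar\eta_j]$, where $\bar\eta_j=\gamma e^{-1/k_j}/k_j$. The prior does not depend on $\varepsilon$. On its support,
$$\eta_j\le2\gamma,\qquad\mu_j/\eta_j\le w/\gamma.\tag{14}$$

*The size of $\Gamma$.* With $z_j=k/k_j$, (11) gives
$$k^2\int_0^1u^{2k-2}\mathsf e(u)\,du\le k^2\sum_j\eta_j\mu_je^{-(2k-2)/k_j}\le(1+w)\gamma w\sum_jz_j^2e^{-2z_j}.$$
At most one $z_j$ lies in $[q^{-1/2},q^{1/2})$, and $z^2e^{-2z}\le\min(e^{-2},z^2,z^{-2})$. So the last sum is at most $e^{-2}+C/q$. The error term in (5) is at most $2K\gamma=2w\sqrt{\gamma w}$. Throughout the support of the prior, therefore,
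$$\Gamma(P_\eta)\le\bar\Gamma:=\gamma we^{-2}(1+C/\ell).$$

*A band estimates every $\eta_j$.* By (11), the vector $(1-\theta_{k_i})_i$ equals $A\eta$, where $A_{ij}=\varphi(k_i/k_j)$. The diagonal entries are at least $we^{-1-w}$. Since $\varphi(z)\le w\min(z,1/z)$, the other entries of each row sum to at most $2w/(q-1)$. Diagonal dominance gives
$$\|A^{-1}\|_\infty\le D:=(e/w)(1+C/\ell).$$
The midpoints of a covering band thus yield estimates of all the $\eta_j$ with error at most $D\varepsilon$.

*A sample size that is too small.* Define $u>0$ by $\mathbb P(|\mathcal N|>u)=\delta\ell/J$, where $\mathcal N$ is standard normal. Since $J(1+\log q)\ge1+\log K$, this probability is at most $\ell(1+\log q)e^{-\ell}<1$. The usual lower bound on the normal tail gives $u^2\ge2\ell-C\log\ell$. Put
$$\tau=\frac{u^2\gamma(1-2\gamma)}{wD^2},\qquad n=\lfloor\tau/\varepsilon^2\rfloor.$$
Then $\tau\ge(2\ell-C\log\ell)\bar\Gamma$.

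Reveal the first $n$ answers and their correctness. The posterior is a product over $j$. Let $\omega_j$ be the largest posterior mass that an interval of length $2D\varepsilon$ can have for $\eta_j$.

We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). After $m$ Bernoulli$(\eta)$ draws, with a prior density that is continuous and positive at $\eta\in(0,1)$, the posterior is within total variation $o_{\mathbb P}(1)$ of a normal law with variance $\eta(1-\eta)/m$. As $\varepsilon\to0$, band $I_j$ receives $n\mu_j\{1+o_{\mathbb P}(1)\}$ answers, and (14) gives
$$\frac{(D\varepsilon)^2n\mu_j}{\eta_j(1-\eta_j)}\le u^2.$$
So $\omega_j\le1-\delta\ell/J+o_{\mathbb P}(1)$. Because $J$ is fixed, $\prod_j\omega_j\le e^{-\delta\ell}+o_{\mathbb P}(1)$.

*Stopping early is rare.* Take any family of valid audits, and average over the prior. On $\{N\le n\}$, the band covers with posterior probability at most $\prod_j\omega_j$. Hence
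$$\delta\ge\mathbb E\Bigl[\mathbf 1\{N\le n\}\Bigl(1-\prod_j\omega_j\Bigr)\Bigr]\ge(1-e^{-\delta\ell})\,\mathbb P(N\le n)-o(1).$$
Since $1-e^{-y}\ge y/(1+y)$, we get $\liminf_{\varepsilon\to0}\mathbb P(N>n)\ge1-\delta-1/\ell$.

*From the prior to one law.* Along $\varepsilon=1/i$, apply the reverse Fatou lemma to the bounded functions $\eta\mapsto\mathbb P_\eta(N>n)$. Some fixed $\eta$ has $\limsup\mathbb P_\eta(N>n)\ge1-\delta-1/\ell$. At that law,
$$\limsup_{\varepsilon\to0}\varepsilon^2\mathbb E_\eta N\ge(1-\delta-1/\ell)\,\tau\ge\{2(1-\delta)\ell-C\log\ell\}\,\bar\Gamma.$$
Since $\bar\Gamma\ge\Gamma(P_\eta)$, the lower bound follows. $\square$

## References

- Chen, M., et al. (2021). Evaluating large language models trained on code. arXiv:2107.03374.
- Darling, D. A., and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23.
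- Demirkaya, E., Fan, Y., Gao, L., Lv, J., Vossler, P., and Wang, J. (2024). Optimal nonparametric inference with two-scale distributional nearest neighbors. *JASA* 119.
- Fitas, R. (2026). The geometry of AI validation: From structural blindness to reusable audits. arXiv:2608.21496.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Hu, H., Xu, X., Hao, J., and Li, J. (2026). Variance reduction in LLM evaluation via unbiased adaptive allocation. arXiv:2612.43785.
- Ingster, Yu. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Liu, K., et al. (2026). Which response should we label? Evaluating Best-of-$N$ across generation budgets. arXiv:2612.50684.
- Nakano, R., et al. (2021). WebGPT: Browser-assisted question-answering with human feedback. arXiv:2112.09332.
- Narayanan, S., Rozhoň, V., Tětek, J., and Thorup, M. (2024). Instance-optimality in I/O-efficient sampling and sequential estimation. *FOCS*.
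- Sarkar, S., and Baichoo, S. (2026). Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wager, S., and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *JASA* 113.
- Waudby-Smith, I., and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B* 86.
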